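# The Computational Cost of Learning Kronecker-Structured Graphs by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Mishne proposed to learn Kronecker and strong product graphs from smooth signals by maximizing a non-convex likelihood, alternating between the two factors from a pair of complete graphs. We ask how much computation it takes to improve on that starting point. Let $\kappa$ be the ratio of the largest to the smallest mean squared difference between two of the $p$ nodes. For the Kronecker product, suitably scaled complete graphs are within $\log\kappa$ of the optimum per degree of freedom. We show that reducing this gap to $(1-\theta)\log\kappa+1$ is NP-hard for every $\theta\in(0,1]$, even with one signal. We give an algorithm that does so in time $\exp(O(\kappa^{\theta}\log^2p))$, and prove that the exponent $\theta$ is optimal under the Exponential Time Hypothesis. Both lower bounds also hold for the strong product. Finally, we show that the alternating algorithm can be inconsistent on signals drawn from the model itself.

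## 1 INTRODUCTION

Graph signal processing needs a graph, and the graph must often be inferred from the signals. A standard approach treats smooth signals as samples of an improper Gaussian Markov random field (IGMRF) whose precision matrix is the graph Laplacian. For matrix-valued signals, it is natural to require that the graph be a product of a row graph and a column graph.

Shi and Mishne (2025) introduced the maximum likelihood estimator (MLE) for Kronecker and strong products. Their algorithm, KSGL, starts from two complete graphs and optimizes one factor at a time. The objective is convex in each factor, but not in both together.

The neighboring problems suggest that this non-convexity is harmless. The MLE of an unstructured graph or of a Cartesian product is a convex program. The matrix normal likelihood also has two Kronecker factors, yet it is geodesically convex. We therefore ask whether the Kronecker graph likelihood can be maximized efficiently and, if not, how much of it a given amount of computation can recover. Our contributions are as follows.

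- We show that, unless P = NP, no polynomial-time algorithm improves the leading constant in the worst-case guarantee of the complete graphs. This holds even for one signal.
- We determine the exponent of the trade-off between running time and likelihood for the Kronecker product, through a new algorithm and a matching lower bound under the Exponential Time Hypothesis (ETH).
- We show that the population likelihood can have spurious local minima, and that KSGL is inconsistent on explicit families of nearly bipartite factors.

**Notations:** The factors have $p_1,p_2\ge3$ nodes, $p=p_1p_2$, and $P=p-1$. A factor has weight matrix $W_i$ (symmetric, non-negative, zero diagonal), degree matrix $D_i$, and weight vector $w_i$ indexed by unordered pairs. A bar, as in $\bar W_i$ or $\bar w_i$, denotes the uniformly weighted complete graph of the same total weight. $\mathsf K_k$ and $\mathsf K_{a,b}$ are the unweighted complete and complete bipartite graphs, and $\times$ is the Kronecker graph product. For a Laplacian $L$ on $k$ nodes, $\det^\dagger L=\det(L+\mathbf 1\mathbf 1^T/k)$. This is the pseudo-determinant if the graph is connected and zero otherwise. Inputs are rational, and running times omit a factor polynomial in the input length.

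## 2 BACKGROUND

### 2.1 Product Graphs and Their Likelihood

For symmetric non-negative matrices $U_1,U_2$ with arbitrary diagonals, define the Laplacian

$$L(U_1,U_2)=\operatorname{diag}(U_1\mathbf 1)\otimes\operatorname{diag}(U_2\mathbf 1)-U_1\otimes U_2 .$$

It is bilinear in $(U_1,U_2)$. The Kronecker product corresponds to $U_i=W_i$ and the strong product to $U_i=W_i+I$.

Let $f_1,\dots,f_n\in\mathbb R^p$ be the signals, $S=\frac1n\sum_kf_kf_k^T$, and $K_{xy}=\frac1n\sum_k(f_k(x)-f_k(y))^2$. Their Dirichlet energy is

$$\langle L(U_1,U_2),S\rangle=\tfrac12\sum_{x,y}[U_1\otimes U_2]_{xy}K_{xy}.\tag{1}$$

The MLE under the IGMRF $\mathcal N(0,L^\dagger)$ minimizes

$$F(L)=\frac1P\Big(\langle L,S\rangle-\log{\det}^\dagger L\Big)\tag{2}$$

over products of the chosen type. The penalized objective is $PF(L)+\alpha_1\|w_1\|_1+\alpha_2\|w_2\|_1$. KSGL starts from uniformly weighted complete graphs and minimizes this objective over $w_1$ and $w_2$ in turn, solving each sub-problem to optimality.

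### 2.2 Label Cover and ETH

**Definition 2.1.** A *Label Cover* instance is a bipartite multigraph with edge set $E$, two alphabets $\Sigma$ and $\Gamma$, and a possibly partial map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling gives each left vertex $u$ a label $a_u\in\Sigma$ and each right vertex $v$ a label $b_v\in\Gamma$. It satisfies $e=(u,v)$ if $\pi_e(a_u)=b_v$.

**Theorem 2.2** (Moshkovitz and Raz, 2010). *For every constant $s>0$, there is a polynomial-time reduction from 3SAT formulas of size $k$ to Label Cover instances with at most $k^{1+o(1)}$ edges and alphabet sizes bounded in terms of $s$. If the formula is satisfiable (YES), some labeling satisfies all edges. Otherwise (NO), every labeling satisfies at most an $s$ fraction.*

We use ETH in the form that 3SAT formulas of size $k$ cannot be decided in time $2^{o(k)}$, where size counts variables and clauses (Impagliazzo et al., 2001).

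## 3 KRONECKER STRUCTURED GRAPH FITTING

### 3.1 The Likelihood Gap

Let $K_{\min}$ and $K_{\max}$ be the extreme off-diagonal entries of $K$. We assume $K_{\min}>0$ and set

$$\kappa=K_{\max}/K_{\min}.$$

This is at most the condition number of $S$ on $\mathbf 1^\perp$. Unlike the condition number, it is finite for a single generic signal.

**Definition 3.1.** The *gap* of a product graph is its value of $F$ minus the infimum of $F$ over products of the same type. The graph is *$\theta$-accurate* if its gap is at most $(1-\theta)\log\kappa+1$.

### 3.2 Guessing a Summary of One Factor

For $\mu=(\mu_2,\dots,\mu_{p_2})$ with entries in $(-1,1)$, define the concave function

$$\Psi_\mu(w_1)=\log{\det}^\dagger(D_1-W_1)+\sum_{j=2}^{p_2}\log\det(D_1-\mu_jW_1).$$

If $\mu$ is the non-trivial spectrum of $D_2^{-1/2}W_2D_2^{-1/2}$, then $\Psi_\mu$ equals the log-determinant of the Kronecker product up to a term independent of $w_1$ (Lemma A.2). So the first factor needs only two things from the second: this spectrum, and the vector of edge costs in (1). Both have short approximate descriptions, which we enumerate.

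The description of the costs grows with their range. We therefore truncate them at a level $\tau\in[1,\kappa]$ that sets the running time. Let $K^\tau=\min(K/K_{\min},\tau)$ entrywise, and define

$$T_{\{i,j\},\{a,b\}}=K^\tau_{(i,a),(j,b)}+K^\tau_{(i,b),(j,a)}\in[2,2\tau],$$

$$Q(w_1,w_2)=w_1^TTw_2-\log{\det}^\dagger L(W_1,W_2).$$

**Algorithm 1**

> **Input:** signals, $\tau\in[1,\kappa]$, $\varepsilon\in(0,1]$.
>
> 1. Set $\xi=\varepsilon/9$, $t=\lceil6\tau\xi^{-2}\log p_1\rceil$, and $k_0=\lceil\log(4p_2\tau/\xi)/\log(1+\xi)\rceil$.
> 2. Let $\mathcal M$ be the set of numbers $\mu$ with $\frac{1+\mu}{1-\mu}=(1+\xi)^k$ for an integer $|k|\le k_0$.
> 3. For every average $g$ of $t$ columns of $T$, repetitions allowed, and every multiset $\tilde\mu$ of $p_2-1$ points of $\mathcal M$:
>    - find $\hat w>0$ minimizing $g^Tw-\Psi_{\tilde\mu}(w)$, and set $w_1=(1-\xi)\hat w$;
>    - find $w_2$ minimizing $Q(w_1,\cdot)$.
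> 4. Select the pair with the smallest $Q$.
>
> **Output:** $(\tau w_1/K_{\max},\,w_2)$.

Each minimization, and the final selection, is performed to additive accuracy $P\xi$.

## 4 THEORETICAL RESULTS

We first treat arbitrary signals and then signals drawn from the model. All proofs are in Appendix A.

**Proposition 4.1** (Complete graphs). *The optimally scaled Kronecker product of two uniformly weighted complete graphs has gap at most $\log\kappa$.*

This estimate uses the data only to choose one scalar. Algorithm 1 improves its guarantee by about $\log\tau$, in time exponential in $\tau$.

**Theorem 4.2** (Approximation scheme). *Algorithm 1 runs in time $\exp(O(\tau\varepsilon^{-2}\log^2p))$ and returns a Kronecker product with gap at most $\log(\kappa/\tau)+\varepsilon$.*

For example, suppose that the non-zero eigenvalues of the true Laplacian lie in $[1/z,z]$, as Shi and Mishne (2025) assume. Then $n\ge96\log p$ samples give $\kappa\le3z^2$ with probability at least $1-1/p$, by the chi-squared bound in Section A.4. With $\tau=\kappa$, Algorithm 1 gets within any fixed $\varepsilon$ of the global optimum in quasi-polynomial time.

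Our main theorem shows that the exponential dependence on $\tau$ is necessary.

**Theorem 4.3** (Hardness). *Fix $\theta\in(0,1]$ and either the Kronecker or the strong product.*

1. *Computing a $\theta$-accurate product is NP-hard, even when $n=1$.*
2. *Under ETH, no algorithm computes a $\theta$-accurate product in time $\exp(O(\kappa^{\theta'}\log^cp))$ for constants $0\le\theta'<\theta$ and $c$.*

The reduction uses a feature that the Cartesian product lacks. In (1), the degrees of the column graph decide which columns count when two rows are compared, and vice versa. Fitting the model thus includes choosing a few rows and columns to ignore, and this choice can encode a labeling.

Taking $\varepsilon=1$ and $\tau=\min(\kappa,\lceil\kappa^\theta\rceil)$ in Theorem 4.2 matches the lower bound.

**Corollary 4.4** (Exact exponent). *Assume ETH and fix $\theta\in(0,1]$. A $\theta$-accurate Kronecker product can be computed in time $\exp(\kappa^\gamma\operatorname{polylog}p)$ if and only if $\gamma\ge\theta$.*

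The signals in Theorem 4.3 are worst-case. We now let the signals be independent samples of $\mathcal N(0,(L^*)^\dagger)$, where $L^*$ is a Kronecker or strong product. Fix sign vectors $\chi_i\in\{\pm1\}^{p_i}$ and define

$$q_i(U_i)=\frac{\chi_i^TU_i\chi_i}{\mathbf 1^TU_i\mathbf 1},\qquad \bar q_i=\frac{(\mathbf 1^T\chi_i)^2-p_i}{p_i(p_i-1)},\qquad\delta=\frac{\bar q_1\bar q_2}{20}.$$

A graph with bipartition $\chi_i$ has $q_i=-1$, and the complete graph has $q_i=\bar q_i$. The signs of $\chi_1\otimes\chi_2$ split the product nodes into two *sheets*. We assume:

- **(B1)** Both splits are unbalanced: $|\mathbf 1^T\chi_i|>\sqrt{p_i}$, that is, $\bar q_i>0$.
- **(B2)** In the true product, each sheet induces a connected subgraph whose effective resistances are at most $B$. The edges between the sheets have total weight $C>0$, and $BC\le\delta/4$.

**Theorem 4.5** (Parity trap). *Assume (B1) and (B2). With probability at least $1-p^2e^{-n\delta^2/128}$, for all penalties $\alpha_1,\alpha_2\ge0$, every iterate of KSGL satisfies*

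$$q_1(U_1)\ge\bar q_1/2\quad\text{and}\quad q_2(U_2)\ge\bar q_2/2.\tag{3}$$

*Moreover, the population objective, which is (2) with $S=(L^*)^\dagger$, has a local minimizer satisfying (3).*

Section 6 gives true graphs that satisfy (B1) and (B2) with $q_1,q_2$ close to $-1$. For them KSGL is inconsistent. The local minimizer is spurious, because $L^*$ is the unique global minimizer and determines $q_1,q_2$. The cause is a sign ambiguity: the dominant part of the data reveals that $q_1q_2\approx1$, and the initialization selects the wrong signs.

These examples contradict the error bound for the iterates in Corollary 4.3 and the proof of Theorem 4.4 of Shi and Mishne (2025). Their argument expands the log-determinant around $L^*$. At $W_1=W_1^*$, however, the sub-problem has Laplacian $L(W_1^*,W_2^{\mathrm{init}})$, which differs from $L^*$. The consistency of the global MLE is not in question.

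## 5 Related Work

**Smooth Graph Learning.** The unstructured Laplacian MLE is a convex program (Egilmez et al., 2017). With one signal, its solution is the path through the sorted signal values (Truell et al., 2021). Theorem 4.3 shows that a product constraint makes this case NP-hard.

**Product Graph Learning.** The Cartesian MLE is convex (Shi and Mishne, 2024). The closest work to ours is Shi and Mishne (2025), which introduces (2) for Kronecker and strong products and establishes existence and bi-convexity in the Kronecker case. We know of no published hardness result or approximation guarantee for this objective.

**Matrix Variate Distributions.** When the precision matrix itself is a Kronecker product, the negative log-likelihood is geodesically convex (Wiesel, 2012). Alternating methods then have strong guarantees (Tsiligkaridis et al., 2013; Franks et al., 2021). A Kronecker graph Laplacian is a difference of two Kronecker products, so those results do not apply.

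**Approximation Algorithms.** Enumerating sparse samples of a probability vector goes back to Althöfer (1994) and Lipton et al. (2003). Bernasconi et al. (2026) give a general framework for fixed-degree polynomials. Trade-offs involving subexponential time are known for dense and almost sparse constraint satisfaction (Fotakis et al., 2016; Manurangsi and Raghavendra, 2017). Our objective also couples the factors through a log-determinant, which we handle by enumerating spectra. The list decoding in Lemma A.3 is standard for Label Cover (see Arora et al., 1997), and the averaging in Lemma A.1 is classical in optimal design (Kiefer, 1975).

## 6 EXAMPLES

We verify the assumptions of Theorem 4.5 analytically for three families. Let $H_1,H_2$ be connected bipartite graphs whose bipartitions $\chi_i$ satisfy (B1). Stars with at least four leaves qualify, as do perfect binary trees with at least seven nodes. The sheets are exactly the two components of $H_1\times H_2$ (Weichsel, 1962).

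### 6.1 Kronecker Products

Let $G_2=H_2$, and form $G_1$ by adding to $H_1$ one edge of weight $\eta$ inside a side. Then $B$ is fixed and $C=2\eta|E(H_2)|$, so (B2) holds for small $\eta$. This is a fixed connected product, so it meets assumptions (A1)–(A3) of Shi and Mishne (2025). Yet with probability tending to one as $n\to\infty$, every iterate places more than half the weight of its second factor on non-edges.

Small weights are not needed. Let $G_1$ be $\mathsf K_{k,2k}$ with one extra unit edge, and let $G_2=\mathsf K_{1,4}$. The sheets induce $\mathsf K_{k,8k}$ and $\mathsf K_{2k,4k}$, so we may take $B=2/k$, and $C=8$. Since $\bar q_1\to1/9$ and $\bar q_2=1/5$, the theorem applies to these unweighted graphs for all large $k$.

### 6.2 Strong Products

Give every edge of $H_1$ and $H_2$ weight $\omega$. In their strong product, the Kronecker edges stay inside the sheets and the Cartesian edges cross between them. Thus $B=O(\omega^{-2})$ and $C=O(\omega)$. For large $\omega$, (B2) holds and the true $q_i$ are close to $-1$.

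## 7 CONCLUSIONS

The non-convexity of the Kronecker graph likelihood has a real cost. Under ETH, removing a fraction $\theta$ of the worst-case gap of the complete graphs takes time exponential in $\kappa^\theta$, and we give an algorithm with this exponent. Local optimization can fail even with unlimited data from the model.

Two questions remain open. Our hard instances have $\kappa$ polynomial in $p$, so we do not know whether the factor $\log^2p$ is needed for constant $\kappa$. For the strong product we prove only the lower bounds, since our algorithm rescales the graph and strong products are not closed under rescaling.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
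- M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
- H. Egilmez, E. Pavez, A. Ortega. Graph learning from data under Laplacian and structural constraints. *IEEE JSTSP*, 2017.
- D. Fotakis, M. Lampis, V. Paschos. Sub-exponential approximation schemes for CSPs: from dense to almost sparse. *STACS*, 2016.
- C. Franks, R. Oliveira, A. Ramachandran, M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- J. Kiefer. Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models*, 1975.
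- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.
- C. Shi, G. Mishne. Learning Cartesian product graphs with Laplacian constraints. *AISTATS*, 2024.
- C. Shi, G. Mishne. Learning Kronecker-structured graphs from smooth signals. arXiv:2505.09822, 2025.
- M. Truell, J.-C. Hütter, C. Squires, P. Zwiernik, C. Uhler. Maximum likelihood estimation for Brownian motion tree models based on one sample. arXiv:2112.00816, 2021.
- T. Tsiligkaridis, A. Hero, S. Zhou. On convergence of Kronecker graphical lasso algorithms. *IEEE TSP*, 2013.
- P. Weichsel. The Kronecker product of graphs. *Proc. AMS*, 1962.
- A. Wiesel. Geodesic convexity and covariance estimation. *IEEE TSP*, 2012.

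## A Proof of Main Theorems

### A.1 Proof of Proposition 4.1

**Lemma A.1.** *For either product, replacing one factor $W_i$ by $\bar W_i$ does not decrease $\det^\dagger L$.*

*Proof.* With the other factor fixed, $L$ is affine in $W_i$, so $\log\det(L+\mathbf 1\mathbf 1^T/p)$ is concave in $W_i$. It is invariant under relabeling the nodes of that factor. The average of all relabelings of $W_i$ is $\bar W_i$, and Jensen's inequality gives the claim. ∎

Let $L=L(W_1,W_2)$ and $\bar L=L(\bar W_1,\bar W_2)$. These graphs have equal total weight, so $\langle\bar L,S\rangle\le\kappa\langle L,S\rangle$. Applying Lemma A.1 twice gives $\det^\dagger\bar L\ge\det^\dagger L$. Hence $F(\bar L/\kappa)\le F(L)+\log\kappa$ for every Kronecker product $L$. ∎

### A.2 Proof of Theorem 4.2

**Lemma A.2.** *Suppose that $\tilde W_2=D_2^{-1/2}W_2D_2^{-1/2}$ has eigenvalues $1,\mu_2,\dots,\mu_{p_2}$ with $|\mu_j|<1$. Then $\log\det^\dagger L(W_1,W_2)=\Psi_\mu(w_1)+c$, where $c$ depends only on $W_2$.*

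*Proof.* If $W_1$ is disconnected, both sides are $-\infty$. Otherwise write $L=YZY$, with $Y=I\otimes D_2^{1/2}$ and $Z=D_1\otimes I-W_1\otimes\tilde W_2$. Diagonalizing $\tilde W_2$ splits $Z$ into the block $D_1-W_1$ and the positive definite blocks $D_1-\mu_jW_1$. So $Z$ has kernel spanned by $v=Y\mathbf 1$, and its adjugate is $e^{\Psi_\mu(w_1)}vv^T/\|v\|^2$. Taking traces in $\operatorname{adj}L=(\det Y)^2Y^{-1}(\operatorname{adj}Z)Y^{-1}$ gives

$${\det}^\dagger L=e^{\Psi_\mu(w_1)}(\det D_2)^{p_1}\,p_2/\operatorname{Tr}D_2.\qquad∎$$

Rescaling $K$ and inversely rescaling $w_1$ shifts $F$ by a constant, so we assume $K_{\min}=1$. Fix any pair $(w_1^\circ,w_2^\circ)$ with connected product $L^\circ$, normalized so that $\|w_2^\circ\|_1=1$.

**Smoothing.** Put $\eta=\xi/\tau$ and

$$w_2'=\frac{w_2^\circ+\eta\bar w_2^\circ}{1+\eta},\qquad w_1'=\frac{1+\eta}{1+\xi}\,w_1^\circ .$$

We have $T\bar w_2^\circ\le\tau Tw_2^\circ$ entrywise, so $w_1'^TTw_2'\le w_1^{\circ T}Tw_2^\circ$. Also $L(W_1',W_2')\succeq L^\circ/(1+\xi)$. Therefore

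$$Q(w_1',w_2')\le Q(w_1^\circ,w_2^\circ)+P\xi.\tag{4}$$

**Rounding the spectrum.** The uniform complete graph of total weight one on $p_2\ge3$ nodes satisfies $D+W\succeq I/p_2$ and $\lambda_2(D-W)\ge1/p_2$. The degrees of $w_2^\circ+\eta\bar w_2^\circ$ are at most $2$. By the Courant–Fischer theorem, the non-trivial normalized spectrum $\mu$ of $w_2'$ satisfies $1-|\mu_j|\ge\eta/(2p_2)$.

Each ratio $(1+\mu_j)/(1-\mu_j)$ is thus within a factor $1+\xi$ of the corresponding ratio for some $\tilde\mu_j\in\mathcal M$. It follows that $1\pm\mu_j$ is within a factor $1+\xi$ of $1\pm\tilde\mu_j$. Now

$$D_1-\mu_jW_1=\tfrac{1+\mu_j}2(D_1-W_1)+\tfrac{1-\mu_j}2(D_1+W_1),$$

and both matrices on the right are positive semi-definite. Hence, for every connected $w$,

$$|\Psi_\mu(w)-\Psi_{\tilde\mu}(w)|\le P\xi.\tag{5}$$

**Sampling the costs.** Draw $t$ columns of $T$ independently from the probability vector $w_2'$, and let $g$ be their average. The entries of $T$ lie in $[2,2\tau]$. By the multiplicative Chernoff bound, a given coordinate of $g$ has relative error above $\xi$ with probability at most $2e^{-\xi^2t/(3\tau)}\le2p_1^{-2}$. There are fewer than $p_1^2/2$ coordinates, so some enumerated $g$ satisfies

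$$(1-\xi)Tw_2'\le g\le(1+\xi)Tw_2'.\tag{6}$$

**Bounding the gap.** Consider the iteration with this $g$ and $\tilde\mu$. Let $c$ be the constant of Lemma A.2 for $w_2'$. By (5), (6), the choice of $\hat w$, and $-\log(1-\xi)\le2\xi$,

$$\begin{aligned}
Q((1-\xi)\hat w,w_2')+c&\le g^T\hat w-\Psi_{\tilde\mu}(\hat w)+3P\xi\\
&\le\frac{g^Tw_1'}{1+\xi}-\Psi_{\tilde\mu}\Big(\frac{w_1'}{1+\xi}\Big)+4P\xi\\
&\le Q(w_1',w_2')+c+6P\xi .
\end{aligned}$$

The second minimization, the selection, and (4) each add at most $P\xi$. Since $K^\tau\le K$, the selected pair satisfies

$$Q(w_1,w_2)\le Q(w_1^\circ,w_2^\circ)+P\varepsilon\le P\big(F(L^\circ)+\varepsilon\big).$$

Since $(\tau/\kappa)K\le K^\tau$, the output has $F\le Q(w_1,w_2)/P+\log(\kappa/\tau)$. This proves the bound on the gap.

**Running time.** There are at most $p_2^{2t}\,p_2^{2k_0+1}=\exp(O(\tau\varepsilon^{-2}\log^2p))$ iterations. Each sub-problem minimizes $g^Tw-\Psi(w)$ over $w\in\mathbb R_+^d$ for some $g>0$ and $d\le p^2$. Here $\Psi$ is concave and non-decreasing, with $\Psi(sw)=\Psi(w)+P\log s$.

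The optimal scaling of any $w$ has $g^Tw=P$. Raising every $g_ew_e$ by $P\xi/(2d)$ costs at most $P\xi/2$. We may therefore restrict to the box $P\xi/(2d)\le g_ew_e\le2P$. Euler's identity gives $0\le w_e\partial_e\Psi\le P$, so on this box the objective has a polynomially bounded gradient in the variables $g_ew_e$. The ellipsoid method minimizes such a convex function to accuracy $P\xi/2$ in polynomial time (Grötschel et al., 1988). ∎

### A.3 Proof of Theorem 4.3

Set $\theta'=0$ for part 1. Fix an integer $m$ with $10/m<\theta-\theta'$. Apply Theorem 2.2 with $s\le1/(4m^3\log(2m))$, and let $N=|E|$. Discard isolated vertices, and add unused labels so that $|\Gamma|=m\ell$ for an integer $\ell$. The numbers $m,\ell,|\Sigma|,|\Gamma|$ are bounded by constants.

**Tests.** A *test* is an element of $\mathcal C=(E\times\Gamma)^\ell$. It *contains* $(v,b)$ if one of its entries is $(e,b)$ with $v$ the right endpoint of $e$. A test $c$ *reads* the label $a\in\Sigma$ at a left vertex $u$ if, for some edge $e=(u,v)$, either $\pi_e(a)$ is undefined or $c$ contains $(v,\pi_e(a))$.

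**Lemma A.3.** *In the YES case, there are labels $a_u$ such that at least a $1-1/m$ fraction of the tests, called clean, do not read $a_u$ at any $u$.*

*In the NO case, let $\nu$ be any distribution on tests with $\nu(c)\le m/|\mathcal C|$ for all $c$. For all but a $1/(2m)$ fraction of the edges, every label at the left endpoint is read with $\nu$-probability at least $1/(2N|\Gamma|)$.*

*Proof.* In the YES case, take a labeling that satisfies all edges. A test that reads some $a_u$ at $u$ must contain some $(v,b_v)$. A uniform test does so with probability at most $\ell/|\Gamma|=1/m$.

In the NO case, define the probability distribution $\rho(v,b)=\deg(v)/(N|\Gamma|)$. Call $(v,b)$ *rare* if a $\nu$-random test contains it with probability less than $\rho(v,b)/2$. By a union bound and the hypothesis on $\nu$,

$$\tfrac12\le\nu(\text{no rare pair is contained})\le m\,(1-\rho(\text{rare}))^\ell .$$

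Thus $\rho(\text{rare})\le\log(2m)/\ell$. Let $\Gamma_v=\{b:(v,b)\text{ is rare}\}$. For a uniform edge $(u,v)$,

$$\mathbb E|\Gamma_v|=|\Gamma|\,\rho(\text{rare})\le m\log(2m).$$

Call $u$ *weak* if it has a label $a$ such that $\pi_e(a)$ is defined and lies in $\Gamma_v$ for every edge $e=(u,v)$. Let $\beta$ be the fraction of edges with a weak left endpoint. Give each weak vertex such a label, and give each $v$ with $\Gamma_v\ne\emptyset$ a uniform label from $\Gamma_v$. The expected fraction of satisfied edges is at least $\mathbb E[\mathbb 1\{u\text{ weak}\}/|\Gamma_v|]$, where $0/0=0$. By Cauchy–Schwarz,

$$\beta^2\le s\,m\log(2m)\le1/(4m^2).$$

If $u$ is not weak, each of its labels has a projection that is undefined or not rare. That label is read with probability at least $\min\rho/2\ge1/(2N|\Gamma|)$. ∎

**Nodes and colors.** Both factors have the node set $\mathcal V=E\times\mathcal C\times\{1,\dots,m\}^\Sigma$. Its size is $r=N^{O(1)}$, and $p=r^2$. Write a node as $i=(e_i,c_i,\sigma_i)$, and let $u_i$ be the left endpoint of $e_i$.

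For a test $c$, let $\operatorname{view}(i\mid c)$ consist of $e_i$, $c_i$, and the restriction of $\sigma_i$ to the labels that $c$ reads at $u_i$. Color the product nodes by

$$\operatorname{color}(i,j)=\big(\operatorname{view}(i\mid c_j),\ \operatorname{view}(j\mid c_i)\big).$$

Say that $j$ *separates* $i$ and $i'$ if $\operatorname{view}(i\mid c_j)\ne\operatorname{view}(i'\mid c_j)$. In that case $(i,j)$ and $(i',j')$ have different colors for every $j'$. Indeed, equal colors would force $c_j=c_{j'}$, and then the two views would agree.

**Signals.** Let $A=8m^2N|\Gamma|$, and let $M\ge A$ be a perfect square chosen below. We construct signals such that, for $x\ne y$,

$$\frac{K_{xy}}h\in\begin{cases}[1,\Lambda]&\text{if $x$ and $y$ have the same color,}\\ [M,\Lambda M]&\text{otherwise,}\end{cases}\tag{7}$$

where $h>0$ satisfies $h\Lambda M^2\le1$. In particular, $\kappa\le\Lambda M$. In both constructions, $\lambda=1/(\Lambda M)$.

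- *For part 1*, number the nodes and the colors by integers in $\{1,\dots,p\}$. Use the single signal $f(x)=\lambda\big(x+2p\sqrt M\operatorname{color}(x)\big)$. Then (7) holds with $\Lambda=9p^4$ and $h=\lambda^2$.
- *For part 2*, use $\lambda$ times the indicator of each node and $\lambda\sqrt M$ times the indicator of each color class. With $h=2\lambda^2/n$, the two values of $K_{xy}$ are $h$ and $h(1+M)$. So (7) holds with $\Lambda=2$.

The signals may be centered without changing $K$.

**Upper bound in the YES case.** Define an unweighted graph $H$ on $\mathcal V$. Join $i$ and $i'$ if they have the same edge and the same clean test, and $\sigma_i,\sigma_{i'}$ differ exactly at the label $a_{u_i}$. Then $H$ consists of disjoint copies of $\mathsf K_m$ and at most $r/m$ isolated nodes. A clean test never reads the changed coordinate, so every edge of $H\times H$ joins nodes of equal color. Identifying $H$ with its adjacency matrix, set

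$$W=\frac Hm+\frac{\mathbf 1\mathbf 1^T-I}{Mr},\qquad W_1=W_2=\frac W{\sqrt{h\Lambda}} .$$

The entries of $H\otimes H/m^2$ sum to at most $p$. The entries of $W\otimes W-H\otimes H/m^2$ sum to at most $3p/M$. By (1) and (7), the Kronecker product has energy at most $2p$. The strong product adds entries of sum at most $4p/\sqrt{h\Lambda}$, hence energy at most $2pM\sqrt{h\Lambda}\le2p$. Adding these edges can only increase $\det^\dagger$.

For $k\ge3$, the graph $\mathsf K_k\times\mathsf K_k$ is connected. Its non-zero Laplacian eigenvalues are $k(k-1)$ and $k(k-2)$, both at least $k^2/3$. The matrix $L(W,W)$ dominates both $L(\mathsf K_r,\mathsf K_r)/(Mr)^2$ and $L(H,H)/m^2$. The first comparison shows that all its $P$ non-zero eigenvalues are at least $1/(3M^2)$. The second shows that at least

$$(1-1/m)^2(1-1/m^2)\,p\ge(1-3/m)P$$

of them are at least $1/3$. Therefore $\log\det^\dagger L(W,W)\ge-P\log3-\frac6mP\log M$. Since $4p/P+\log3\le6$, both types of product satisfy

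$$\inf F\le F_{\rm yes}:=\log(h\Lambda)+\frac6m\log M+6.\tag{8}$$

**Lower bound in the NO case.** Let $U_1,U_2$ be any symmetric non-negative matrices such that $L=L(U_1,U_2)$ is connected. This covers both products. Write $\mathcal E=\langle L,S\rangle$ and $\bar d=2\mathcal E/(hp)$. Since $K_{xy}\ge h$ for $x\ne y$, we have $\operatorname{Tr}L\le p\bar d$. We show that most degrees are much smaller than $\bar d$.

Let $s_i$ and $o_i$ be the full and off-diagonal sums of row $i$ of $U_1$. Define $s_j'$ and $o_j'$ likewise for $U_2$. Then

$$L_{(i,j),(i,j)}=s_is_j'-[U_1]_{ii}[U_2]_{jj}\le o_is_j'+s_io_j'.\tag{9}$$

Let $\mathcal I$ index the $r/m$ largest values of $o_i$, and let $o_*$ be the smallest of them. Let $\mathcal J$ index the $r/m$ largest values of $s_j'$, and let $s_*'$ be the smallest of them.

For uniform $j\in\mathcal J$, the law of $c_j$ satisfies the hypothesis of Lemma A.3. At most $r/(2m)$ nodes $i$ have $e_i$ among the exceptional edges of that lemma. So at least $r/(2m)$ nodes of $\mathcal I$ do not. Fix such an $i$ and any $i'\ne i$. If $(e_i,c_i)\ne(e_{i'},c_{i'})$, every $j$ separates them. Otherwise $\sigma_i$ and $\sigma_{i'}$ differ at some label, and at least a $1/(2N|\Gamma|)$ fraction of $j\in\mathcal J$ separate them. By (1) and (7),

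$$2\mathcal E\ge hM\sum_{i\in\mathcal I}\sum_{i'\ne i}[U_1]_{ii'}\sum_{\substack{j\in\mathcal J\\ j\text{ separates }i,i'}}s_j'\ \ge\ hM\cdot\frac{r\,o_*}{2m}\cdot\frac{r\,s_*'}{2mN|\Gamma|}.$$

Hence $o_is_j'\le o_*s_*'\le A\bar d/(2M)$ whenever $i\notin\mathcal I$ and $j\notin\mathcal J$. The construction is symmetric in the two factors. So the same bound holds for $s_io_j'$ outside another $r/m$ rows and $r/m$ columns. Call a product node *good* if it avoids all these rows and columns. There are at least $(1-4/m)p$ good nodes, and by (9) each has degree at most $A\bar d/M$.

Put $z_x=ML_{xx}/(A\bar d)$ for good $x$ and $z_x=L_{xx}/\bar d$ otherwise. Then $\sum_xz_x\le2p$. Choose a node $x_0$ that is not good. The matrix-tree theorem, Hadamard's inequality, and the AM–GM inequality give

$${\det}^\dagger L\le p\prod_{x\ne x_0}L_{xx}\le p\Big(\frac{2p\bar d}P\Big)^P\Big(\frac AM\Big)^{(1-4/m)P}.$$

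Now $2p\bar d/P=4\mathcal E/(hP)$ and $\mathcal E/P-\log(\mathcal E/P)\ge1$. Also $\log4+(\log p)/P\le2$. Therefore

$$F(L)\ge F_{\rm no}:=\log h+\Big(1-\frac4m\Big)\log M-\log A-1.\tag{10}$$

**Separating the cases.** Choose the perfect square $M$ to be at least, and within a constant factor of,

$$(e^9A\Lambda^2)^{1/(\theta-10/m)}.$$

Then $M\ge A$, and $M=N^{O(1)}$ in both constructions. By (8), (10), and $\kappa\le\Lambda M$,

$$F_{\rm no}-\big(F_{\rm yes}+(1-\theta)\log\kappa+1\big)\ge\Big(\theta-\frac{10}m\Big)\log M-\log(A\Lambda^2)-8\ge1 .$$

Evaluating $F$ at a $\theta$-accurate product, to accuracy $1/4$, therefore decides the formula. The reduction takes polynomial time, which proves part 1.

In part 2, $\Lambda=2$, so $\kappa=O(N^{1/(\theta-10/m)})$ and $\log p=O(\log N)$. We have $\theta'<\theta-10/m$ and $N\le k^{1+o(1)}$ for a formula of size $k$. The supposed algorithm would thus decide 3SAT in time $\exp(k^{1-\Omega(1)})$, contradicting ETH. ∎

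### A.4 Proof of Theorem 4.5

**The distances reveal the sheets.** Let $R_{xy}=\mathbb EK_{xy}$, which is the effective resistance in the true product. Let $\Delta_{xy}=1$ if $x$ and $y$ lie in different sheets, and $\Delta_{xy}=0$ otherwise.

Within a sheet, $R_{xy}\le B$ by Rayleigh monotonicity. Across the sheets, contracting each sheet gives $R_{xy}\ge1/C$. For an upper bound, send a fraction $w_e/C$ of a unit flow from $x$ to $y$ through each crossing edge $e$. Inside each sheet, use the corresponding mixture of unit electrical flows. The energy is $1/C$ on the crossing edges and, by convexity, at most $B$ in each sheet. Thomson's principle gives $R_{xy}\le1/C+2B$. Hence $|CR_{xy}-\Delta_{xy}|\le\delta/2$ by (B2).

For $x\ne y$, the variable $nK_{xy}/R_{xy}$ is chi-squared with $n$ degrees of freedom. So

$$\Pr\big(|K_{xy}/R_{xy}-1|>a\big)\le2e^{-na^2/8},\qquad 0<a<1.$$

Take $a=\delta/4$ and use $CR_{xy}\le2$. By a union bound, with the stated probability,

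$$|CK_{xy}-\Delta_{xy}|\le\delta\quad\text{for all }x,y.\tag{11}$$

This also holds in the population, where $K=R$.

**One step cannot change the sign.** The fraction of the weight of $U_1\otimes U_2$ that crosses between the sheets is $(1-q_1(U_1)q_2(U_2))/2$. By (1) and (11),

$$\left|\frac{2C\,\langle L(U_1,U_2),S\rangle}{(\mathbf 1^TU_1\mathbf 1)(\mathbf 1^TU_2\mathbf 1)}-\frac{1-q_1(U_1)q_2(U_2)}2\right|\le\delta.\tag{12}$$

Let $\bar U_1$ be $U_1$ with $W_1$ replaced by $\bar W_1$. For the Kronecker product, $q_1(\bar U_1)=\bar q_1$. For the strong product, $q_1(\bar U_1)$ is a weighted mean of $\bar q_1$ and $1$. In both cases $q_1(\bar U_1)\ge\bar q_1$.

Suppose that $q_2(U_2)\ge\bar q_2/2$, that the objective at $(U_1,U_2)$ is finite, and that this replacement does not lower it. The replacement preserves the penalty and, by Lemma A.1, does not decrease the determinant. So the energy of $(U_1,U_2)$ is at most that of $(\bar U_1,U_2)$. Applying (12) to both pairs gives

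$$q_1(U_1)\ge\bar q_1-\frac{4\delta}{q_2(U_2)}\ge\bar q_1-\frac{8\delta}{\bar q_2}=\frac35\,\bar q_1 .\tag{13}$$

The same holds with the factors exchanged. The initial complete graphs satisfy (3), and (13) applies to the minimizer of each sub-problem. By induction, every iterate satisfies (3).

**A local minimizer.** Consider the population objective. For the Kronecker product, normalize $\|w_2\|_1=1$ and rescale $w_1$ inversely, which changes neither $F$ nor the $q_i$. The function $F$ is lower semi-continuous, and

$$PF(L)\ge\tfrac12K_{\min}\operatorname{Tr}L-P\log(\operatorname{Tr}L/P).$$

For either product, a bound on $\operatorname{Tr}L$ now bounds $w_1$ and $w_2$. So the sublevel sets of $F$ are compact, and the $q_i$ are continuous on them. Hence $F$ attains its minimum subject to (3).

At such a minimizer, replacing either $W_i$ by $\bar W_i$ preserves (3), and so cannot lower $F$. By (13), both inequalities in (3) are then strict. The point is therefore a local minimizer of the problem without these constraints. ∎
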